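# On the Cost of Two-Way Communication in Diamond Channels with Any Number of Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider full-duplex two-way diamond channels with $N$ relays and gains that need not be reciprocal. For the binary linear deterministic (shift) model, it is known that long block codes achieve the two one-way capacities together. We determine, for every $N$ and all gains, the exact capacity region when the relays are memoryless. There are two cases, separated by an explicit parity condition on the gains. In the first, a zero-error linear code of block length one achieves both capacities. In the second, exactly one bit of sum rate is lost, even with nonlinear, time-varying relay maps and adaptive terminals. Coding over two channel uses always recovers this bit. We then show that in the Gaussian model the two one-way capacities cannot always be achieved together within a gap independent of $N$. In the worst case over the gains, the gap is between $\log N-\log\log N-7$ and $2\log N+3$ bits.

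## I. Introduction

The study of two-way channels goes back to Shannon [2]. A basic question is whether traffic in one direction reduces the rate available in the other. With one relay, Avestimehr, Sezgin and Tse [3] showed that there is no loss in the linear deterministic model of [4], and only a bounded loss in the Gaussian model.

The diamond channel, in which relays operate in parallel, is due to Schein and Gallager [5]. Its half-duplex two-way version was studied in [6]. The closest work to ours is that of Ashraphijuo, Aggarwal and Wang [1]. Their main theorem states that the capacity region of the deterministic two-way diamond channel with two relays is the rectangle formed by the one-way capacities. Their argument is a case analysis over a family of symbol-by-symbol relay strategies. They also obtain a four-bit approximation for some symmetric Gaussian channels.

The rectangle itself follows, for any number of relays, from the noisy network coding theorem of Lim, Kim, El Gamal and Chung [7], which uses long blocks. For short codes, one channel use suffices for a single unicast session [8], and $\lceil\log(g+1)\rceil$ uses suffice for multicast to $g$ destinations [9]. The extra uses serve to enlarge the field. The underlying problem, making several matrices with shared variables have maximum rank together, is tractable over large fields [10] but NP-hard in general over small ones [11]. These results do not determine what symbol-by-symbol binary relays can achieve in two directions.

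Our first result answers this question for all $N$ and all gains of the shift model. Unless the gains satisfy a parity condition, block length one achieves the whole rectangle. If they do satisfy it, the capacity region with memoryless relays is a pentagon whose sum rate is one bit smaller. For $N=2$ this happens for exactly one channel, up to symmetry. On that channel the region stated in [1] is correct, but no symbol-by-symbol strategy attains it.

For the one-way Gaussian diamond channel, Niesen and Diggavi [12] found the capacity within a constant for symmetric gains. Chern and Özgür [13] found it within $2\log N+O(1)$ bits for all gains. Their calculation, combined with [7], shows that two-way operation costs at most $2\log N+O(1)$ bits per direction. Two-way losses are known in networks with four messages [14], but we know of no unbounded loss for a full-duplex diamond channel with two terminals. Our second result is a converse showing that the order $\log N$ is necessary for suitable non-reciprocal gains. It holds for arbitrary causal relays and adaptive terminals.

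Section II gives the deterministic model and the main theorem, which is proved in Sections III–V. Section VI treats the Gaussian model, and Section VII concludes. The two longest proofs are in Appendices A and B. Throughout, $\log$ has base two.

## II. Capacity Region of the Deterministic Two-Way Diamond Channel

### A. Channel Model

Terminals $A$ and $B$ communicate through relays $1,\dots,N$. The links of relay $k$ have nonnegative integer gains $n_{Ak},n_{Bk},n_{kA},n_{kB}$. We number transmitted levels from the most significant bit and received levels from the least significant bit, starting at 1. With $X(l)=0$ for $l\le0$, the channel over $\mathbb F_2$ is

$$
\begin{aligned}
Y_k(l)&=X_A(n_{Ak}+1-l)+X_B(n_{Bk}+1-l),\\
Y_u(l)&=\sum_{k=1}^N X_k(n_{ku}+1-l),\qquad u\in\{A,B\}.
\end{aligned}\tag{1}
$$

The messages $W_A,W_B$ are independent and uniform, with rates $R_A,R_B$. At time $t$, terminal $u$ sends a function of $(W_u,Y_u^{t-1})$, and relay $k$ sends a function of $Y_k^{t-1}$. The capacity region is the closure of the set of rate pairs achievable with vanishing error probability. As in [4], a relay may use all its received levels. In [1] it uses at most as many as it has output levels, and our converse covers that convention too.

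The relays are *memoryless* if $X_{k,t+1}=\phi_{k,t}(Y_{k,t})$ for arbitrary functions $\phi_{k,t}$. The terminals remain unrestricted. In a *one-shot linear code*, each relay applies a fixed binary matrix, the terminals send uncoded bits on fixed levels, and these bits are decoded without error one channel use later.

### B. Capacity with Memoryless Relays

The forward cut-set bound is

$$
C_{AB}=\min_{S\subseteq\{1,\dots,N\}}\Big(\max_{k\notin S}n_{Ak}+\max_{k\in S}n_{kB}\Big),
$$

where an empty maximum is zero. Exchanging $A$ and $B$ gives $C_{BA}$.

Order $\mathbb Z^2$ coordinatewise, and call a point *positive* if both coordinates are positive. Put

$$
p_k=(n_{Ak},n_{kB}),\qquad q_k=(n_{Bk},n_{kA}).
$$

The *forward diagram* $\lambda$ consists of the positive points $x$ with $x\le p_k$ for some $k$. The *backward diagram* $\lambda'$ is defined in the same way from the $q_k$. We regard the two diagrams as disjoint. Their points are *cells*, and their maximal points are *corners*.

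Let $\Sigma_r$ be the staircase of positive points $(i,j)$ with $i+j\le r+1$. A positive point $(i,j)$ lies outside $\lambda$ exactly when every relay has $n_{Ak}<i$ or $n_{kB}<j$. Hence $C_{AB}$ is the largest $r$ with $\Sigma_r\subseteq\lambda$.

If a corner $(i,j)$ of $\lambda$ lies in $\Sigma_{C_{AB}}$, then $i+j=C_{AB}+1$, and we call $\{k:p_k=(i,j)\}$ a *forward group*. Backward groups are defined likewise. The channel is **odd** if some set of relays is both a union of $s$ forward groups and a union of $s'$ backward groups, with $s+s'$ odd.

**Theorem 1.** *For the channel (1), with any $N$ and any gains, the following hold.*

*(a) The capacity region is $R_A\le C_{AB}$, $R_B\le C_{BA}$. The pair $(C_{AB},C_{BA})$ is achieved with zero error by linear coding over two channel uses.*

*(b) If the channel is not odd, a one-shot linear code achieves $(C_{AB},C_{BA})$.*

*(c) If the channel is odd, the capacity region with memoryless relays is*

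$$
R_A\le C_{AB},\qquad R_B\le C_{BA},\qquad R_A+R_B\le C_{AB}+C_{BA}-1. \tag{2}
$$

*One-shot linear codes achieve both $(C_{AB},C_{BA}-1)$ and $(C_{AB}-1,C_{BA})$.*

The region in (a) is known from [7], and its block length is what [9], [10] would suggest. Parts (b) and (c) are the main contribution. The individual rate bounds are cut-set bounds, so it remains to prove achievability and the sum-rate bound.

**Example 1.** Let $N\ge2$ and $p_k=(k,N+1-k)$. Let $q_k=(k,N-k)$ for $k<N$, and $q_N=q_1$. The relays split into $N$ forward groups and into $N-1$ backward groups, so the channel is odd. For $N=2$ this is

$$
(n_{A1},n_{A2},n_{1B},n_{2B},n_{B1},n_{B2},n_{1A},n_{2A})=(1,2,2,1,1,1,1,1). \tag{3}
$$

Its sum capacity is 3, but memoryless relays, including those of [1], achieve at most 2.

**Corollary 1.** *A one-shot linear code achieves $(C_{AB},C_{BA})$ on every reciprocal channel, that is, whenever $n_{uk}=n_{ku}$ for all $u,k$. For $N=2$, one does so on every channel except (3) and its images under exchanging the relays or the terminals.*

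*Proof.* In a reciprocal channel the forward and backward groups coincide, so $s=s'$.

If $N=2$ and the channel is odd, the set in the definition contains both relays, and we may assume $s=2$, $s'=1$. Both $p_k$ lie on the line $i+j=C_{AB}+1$. All $C_{AB}$ positive points of this line are cells, so each equals some $p_k$. Thus $C_{AB}=2$, and likewise $C_{BA}=1$, which gives (3). ∎

## III. Linear Relay Strategies

Let relay $k$ send $X_k(v+1)=\sum_{u\ge0}f_k(u,v)Y_k(u+1)$. After subtracting its own signal, $B$ receives $\sum_iM(i,j)X_A(i)$ on level $j$. Similarly, $A$ receives $\sum_iM'(i,j)X_B(i)$. By (1),

$$
M(x)=\sum_{k:\,x\le p_k}f_k(p_k-x),\qquad M'(y)=\sum_{k:\,y\le q_k}f_k(q_k-y). \tag{4}
$$

Sending data on levels that index independent rows achieves $(\operatorname{rank}M,\operatorname{rank}M')$. In this section the field may be $\mathbb F_2$ or $\mathbb F_4$.

### A. Links and Classes

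For $d\ge0$, the coefficient $f_k(d)$ affects only the positions $p_k-d$ and $q_k-d$. We call $(p_k-d,q_k-d)$ a *link*.

More generally, a *link system* is a set of pairs $(x,y)\in\mathbb Z^2\times\mathbb Z^2$, with finitely many positive ends, that contains $(x-d,y-d)$ for every member $(x,y)$ and every $d\ge0$. Its diagrams $\lambda,\lambda'$ are the sets of positive first ends and positive second ends.

Links with two positive ends are the edges of a bipartite graph on the cells. We call its components *classes*. A class is *open* if one of its cells has a link whose other end is not positive, and *closed* otherwise. A closed class has cells in both diagrams.

A *filling* assigns a field element to each cell, and so defines two matrices that vanish outside the diagrams. It is *balanced* if its entries sum to zero on every closed class.

**Lemma 1.** *For the link system of a channel, every balanced filling has the form (4).*

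*Proof.* Take a rooted spanning tree of each class. In an open class, choose a root that has a link with a non-positive end. Start with all coefficients zero. Working from the leaves, set the coefficients of the tree edges so that every non-root cell gets its prescribed value.

In an open class, the extra link corrects the root. In a closed class, every edge contributes twice to the sum of the entries. That sum is therefore zero, and the root is already correct. ∎

**Lemma 2.** *Let $x$ lie in a closed class $K$, and let $x+d$ be a cell, where $d\ge0$ and $d\ne0$. Then the class $K^+$ of $x+d$ is closed, and $K^+-d\subseteq K$.*

*Proof.* Suppose $z\in K^+$ and $z-d\in K$. If a link joins $z$ to $w$, then a link joins $z-d$ to $w-d$. Since $K$ is closed, $w-d$ is a cell of $K$, and so $w$ is positive. Now use induction along paths from $x+d$. ∎

In particular, the least coordinate sum in $K^+$ exceeds the least coordinate sum in $K$. We fill the closed classes one at a time, in decreasing order of this quantity. We then fill the remaining cells one at a time, in decreasing order of coordinate sum. In this *filling order*, every cell strictly greater than a current cell has been filled at an earlier step.

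### B. Pivots

We use the correspondence between elimination and rook placements on a diagram, as in Haglund [15].

For a matrix $M$, let $\mathcal U_i$ be the span of rows $i,i+1,\dots$. Call $(i,j)$ a *pivot* if $j$ is the last nonzero position of some vector of $\mathcal U_i$, but of no vector of $\mathcal U_{i+1}$. Let $M[x]$ be the submatrix on the positions $\ge x$.

The number of last nonzero positions occurring in a space equals its dimension. Deleting the columns before $j$ removes just the positions before $j$. Hence pivots occupy distinct rows and distinct columns, and

$$
\operatorname{rank}M[x]=\#\{\text{pivots }w:\ w\ge x\}. \tag{5}
$$

Thus every pivot is a cell, and whether $x$ is a pivot is determined by the ranks of $M[w]$ for $w\ge x$.

The *arm* of $x=(i,j)$ consists of the cells $(i,j')$ with $j'>j$. Its *leg* consists of the cells $(i',j)$ with $i'>i$. A cell is *attacked* if its arm or leg contains a pivot. It is *covered* if it is attacked or is itself a pivot.

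**Lemma 3.** *(i) Fix the entries strictly greater than a cell $x$. If $x$ is not attacked, all values of $M(x)$ except one make it a pivot.*

*(ii) If $\Sigma_r$ lies in the diagram and all its cells are covered, then $\operatorname{rank}M\ge r$.*

*Proof.* (i) Put $E=M[x+(1,1)]$. By (5), the arm lies in the row space of $E$, and the leg lies in its column space. Row and column operations reduce $M[x]$ to $\operatorname{diag}(M(x)+c,E)$, with $c$ independent of $M(x)$. So $x$ is a pivot exactly when $M(x)+c\neq0$.

(ii) If rows $1,\dots,r$ all have pivots, we are done. Otherwise, let $i\le r$ be the first row without one. The cells $(i,j)$ with $j\le r+1-i$ are attacked by distinct pivots in later rows. Together with the $i-1$ pivots in earlier rows, this gives $r$ pivots. ∎

## IV. The Relays Code over Two Channel Uses

Two uses of (1) form one use of the same channel over $\mathbb F_4$. We follow the filling order and cover every cell. By Lemma 3(i), this forbids at most one value at each cell.

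In a closed class, give allowed values to all but two cells. Four assignments to the last two cells make the class sum zero, and at most two of them are forbidden. We therefore obtain a balanced filling in which every cell is covered. Lemmas 1 and 3(ii) give Theorem 1(a).

## V. The Relays Are Memoryless

### A. Achieving the Optimum Rates

Over $\mathbb F_2$, covering every cell of a closed class may force an odd sum. The next result, proved in Appendix A, shows that only one kind of class can prevent us from reaching the target ranks.

**Proposition 1.** *Consider a link system with $\Sigma_r\subseteq\lambda$ and $\Sigma_{r'}\subseteq\lambda'$. Call a corner tight if it lies in the respective staircase. Suppose no closed class consists of an odd number of tight corners. Then there is a balanced binary filling with $\operatorname{rank}M\ge r$ and $\operatorname{rank}M'\ge r'$.*

Take $(r,r')=(C_{AB},C_{BA})$, and suppose a closed class $K$ consists of tight corners. Every link at a corner has the form $(p_k,q_k)$. Since $K$ is closed,

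$$
\{k:p_k\in K\cap\lambda\}=\{k:q_k\in K\cap\lambda'\}.
$$

This set is a union of $s$ forward groups and of $s'$ backward groups, with $s+s'=|K|$. If the channel is not odd, $|K|$ must be even. Proposition 1 and Lemma 1 then give Theorem 1(b).

If the channel is odd, both capacities are positive. Take $(r,r')=(C_{AB},C_{BA}-1)$. No backward corner is now tight, while every closed class has a backward cell. So Proposition 1 applies. By symmetry, $(C_{AB}-1,C_{BA})$ is also achieved, and time sharing gives (2).

### B. The Sum-Rate Bound

Let $T$ be a union of $s$ forward groups and of $s'$ backward groups, with $s+s'$ odd. Fix arbitrary relay maps and an arbitrary joint distribution of $(X_A,X_B)$. Let $Y_A,Y_B$ be the outputs one channel use later.

For $k\in T$, set $\theta_k=1$ if flipping $Y_k(1)$, with the other received levels held at their actual values, would flip $X_k(1)$. Otherwise set $\theta_k=0$. A group $S\subseteq T$ *fails* if $\sum_{k\in S}\theta_k=0$ modulo 2.

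Let $\mathcal E$ be the event that a forward group in $T$ fails, and $\mathcal E'$ the event that a backward group in $T$ fails. If neither occurred, $\sum_{k\in T}\theta_k$ would be congruent to both $s$ and $s'$. Hence

$$
\Pr(\mathcal E)+\Pr(\mathcal E')\ge1. \tag{6}
$$

Consider a forward group $S$ with corner $(i,j)$, and suppose $X_B$ and $X_A(1),\dots,X_A(i-1)$ are known. A relay outside $S$ with $n_{kB}\ge j$ has $n_{Ak}<i$, so its whole input is known. For a relay in $S$, all received levels except the lowest are known, and hence so is $\theta_k$. It follows that the levels of $Y_B$ above $j$ are known, and that

$$
Y_B(j)=\Big(\sum_{k\in S}\theta_k\Big)X_A(i)+\text{a known bit}.
$$

Order the forward groups in $T$ by increasing $i$. Given $X_B$, we describe $Y_B$ as follows.

- If some group fails, let $(i,j)$ be the corner of the first one. List $X_A(1),\dots,X_A(i-1)$ and then $Y_B(1),\dots,Y_B(j-1)$. This takes $C_{AB}-1$ bits.
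- Otherwise, let $(i,j)$ be the corner of the last group. List $X_A(1),\dots,X_A(i)$ and then $Y_B(1),\dots,Y_B(j-1)$. This takes $C_{AB}$ bits.

After reading $i-1$ bits of $X_A$, a decoder knows whether the group at $(i,j)$ fails. The descriptions are therefore prefix-free for each value of $X_B$, and they determine $Y_B$. Thus $H(Y_B|X_B)\le C_{AB}-\Pr(\mathcal E)$. Adding the backward inequality and using (6),

$$
H(Y_B|X_B)+H(Y_A|X_A)\le C_{AB}+C_{BA}-1. \tag{7}
$$

In a code of length $n$, the output $Y_{B,1}$ is constant, and $X_{B,t}$ is a function of $(W_B,Y_B^{t-1})$. Fano's inequality gives

$$
nR_A\le H(Y_B^n|W_B)+o(n)\le\sum_{t<n}H(Y_{B,t+1}|X_{B,t})+o(n).
$$

Add the corresponding bound on $R_B$ and apply (7) at each $t$. This proves the sum-rate bound in (2) and completes the proof of Theorem 1. ∎

**Remark 1.** The one-bit limit on the loss depends on the shift structure. With general binary channel matrices one can place $L$ disjoint copies of (3) side by side. The sum capacity is then $3L$, while (7) limits memoryless relays to $2L$.

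## VI. Gaussian Diamond Channels

### A. System Model

The complex Gaussian channel is

$$
Y_k=h_{Ak}X_A+h_{Bk}X_B+Z_k,\qquad Y_u=\sum_{k=1}^Nh_{ku}X_k+Z_u,\quad u\in\{A,B\}.
$$

The noises are independent $\mathcal{CN}(0,1)$ variables. The gains are fixed and known to all nodes. Each node has expected power at most one, averaged over the block. Relays may have arbitrary memory, and terminals may adapt to their past outputs.

In this section, $C_{AB}$ and $C_{BA}$ denote the largest values of $R_A$ and $R_B$ in the capacity region. Let $\Delta$ be the least $\delta\ge0$ for which the region contains $\big((C_{AB}-\delta)^+,(C_{BA}-\delta)^+\big)$. Let $\Delta_N$ be the supremum of $\Delta$ over all gains.

### B. Results for the Two-Way Gaussian Diamond Channel

**Theorem 2.** *For every $N\ge2$ there is a channel with $C_{AB}\ge\log(N/3)$ on which every achievable pair satisfies*

$$
R_A\le1+\log\big(C_{BA}-R_B+5\log N+5\big). \tag{8}
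$$

*Proof.* Put $m=N-1$ and choose

$$
\begin{aligned}
&h_{Ak}=1,\quad h_{Bk}=m^k,\quad h_{kB}=m^{-1/2},\quad h_{kA}=0\qquad(k\le m),\\
&h_{AN}=h_{NB}=0,\quad h_{BN}=h_{NA}=m^{m+1/2}.
\end{aligned}\tag{9}
$$

If $B$ is silent and relays $1,\dots,m$ forward $Y_k/\sqrt2$, as in [12], the SNR at $B$ is $m/3$. Thus $C_{AB}\ge\log(1+m/3)\ge\log(N/3)$. Decode-and-forward through relay $N$ meets the cut-set bound at $A$, so $C_{BA}=\log(1+m^{2m+1})$. Inequality (8) is proved in Appendix B. ∎

**Remark 2.** On this channel, keeping $R_A$ within $c$ bits of $C_{AB}$ costs the backward direction at least $2^{-c}N/6-5\log N-5$ bits. The relays hear $B$ at widely separated scales. When $B$ sends near capacity, its signal masks that of $A$ almost independently at the different relays, so they cannot forward coherently.

**Theorem 3.** *For every $N\ge2$,*

$$
\log N-\log\log N-7\le\Delta_N\le2\log N+3.
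$$

*Proof.* For the channel (9), inequality (8) gives

$$
\log(N/3)-\Delta\le1+\log(\Delta+5\log N+5).
$$

If $\Delta\le\log N$, the right side is at most $\log(22\log N)$. Then $\Delta\ge\log N-\log\log N-\log66$. If $\Delta>\log N$, the lower bound is immediate.

The upper bound is the calculation of [13], applied in both directions. By [7, Theorem 2], with independent inputs and quantized observations $\hat Y$, a rate pair is achievable if each message rate is less than

$$
I(X_\Omega;\hat Y_{\Omega^c},Y_d\mid X_{\Omega^c})-I(Y_\Omega;\hat Y_\Omega\mid X_{\rm all},\hat Y_{\Omega^c},Y_d)
$$

for every node set $\Omega$ that contains its source but not its destination $d$. A message of rate zero is omitted.

Use $\mathcal{CN}(0,1)$ inputs, constant $\hat Y_A,\hat Y_B$, and $\hat Y_k=Y_k+\hat Z_k$ with independent $\hat Z_k\sim\mathcal{CN}(0,N)$. For $\Omega=\{A\}\cup S$, the expression equals

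$$
\log\Big(1+\frac{\sum_{k\notin S}|h_{Ak}|^2}{N+1}\Big)+\log\Big(1+\sum_{k\in S}|h_{kB}|^2\Big)-|S|\log\Big(1+\frac1N\Big).
$$

The cut-set bound for the same cut gives

$$
C_{AB}\le\log\Big(1+\sum_{k\notin S}|h_{Ak}|^2\Big)+\log\Big(1+N\sum_{k\in S}|h_{kB}|^2\Big).
$$

The difference is at most $\log(N+1)+\log N+\log e<2\log N+3$. The backward direction is symmetric. ∎

## VII. Conclusions

We found the exact capacity region of the deterministic shift two-way diamond channel with any number of memoryless relays. A parity condition decides whether the sum rate loses zero bits or one, and two channel uses remove the loss. In the Gaussian model, the worst-case cost of two-way operation is $\Theta(\log N)$, even with unrestricted relays. Our bounds on its leading constant differ by a factor of two, and closing this gap remains open.

## Appendix A: Proof of Proposition 1

We use induction on the number of cells. Call a closed class with exactly two cells a *pair*. A pair $\{z,z'\}$ is *removable* if $z$ and $z'$ are non-tight corners and $\{z-e,z'-e\}$ is a pair for both $e=(1,0)$ and $e=(0,1)$.

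Suppose a removable pair exists. Deleting its only link leaves a link system whose diagrams still contain the staircases, and whose other classes are unchanged. Any new corner is one of the cells $z-e,z'-e$, and so lies in a class of even size. The hypothesis is therefore preserved. We apply induction and put zeros at $z,z'$.

From now on, assume that no pair is removable. We follow the filling order and maintain three properties:

1. Each filled closed class has sum zero.
2. Each filled cell is covered, unless it has been marked as *skipped*.
3. Each skipped cell is a non-tight corner whose class contains a pivot.

At the end, Lemma 3(ii) gives the required ranks.

### A. Steps That Need No Correction

A cell of an open class can be covered by Lemma 3(i).

Suppose a closed class consists only of corners. A corner is a pivot exactly when its entry is 1. If the class has even size, fill it with ones. If it has odd size, it contains a non-tight corner. Give that corner the value 0, mark it as skipped, and fill the rest of the class with ones.

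Suppose a closed class has an attacked cell. Cover all its other cells, and use the attacked cell to make the sum zero.

The remaining case is a closed class $K$ that has no attacked cell and has at least one cell that is not a corner.

### B. Structure of the Remaining Class

Let $x=(i,j)\in K$, and write $M$ for the matrix of its diagram.

*No cell in the arm or leg of $x$ is skipped.* Suppose $x+d$ were such a cell, and let $w$ be a pivot in its class. By Lemma 2, $w-d\in K$. Since $d$ is parallel to an axis, $w$ attacks $w-d$, a contradiction.

Every arm cell is therefore covered. As $x$ is not attacked, each arm cell has a pivot in its column, in a row after $i$. Likewise, each leg cell has a pivot in its row, in a column after $j$. So the submatrix $E_x$ on the rows of the leg and the columns of the arm has a pivot in every row and every column. By (5), it is square and invertible. Let $\mu_x\ge0$ be its size. Apart from zero rows and columns,

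$$
M[x]=\begin{pmatrix}M(x)&\alpha_x\\ \gamma_x&E_x\end{pmatrix}.
$$

Thus $x$ is a pivot exactly when $M(x)=1+\alpha_xE_x^{-1}\gamma_x$. It suffices to arrange that

$$
\pi:=\sum_{x\in K}\big(1+\alpha_xE_x^{-1}\gamma_x\big)=0, \tag{10}
$$

since we can then make every cell of $K$ a pivot. We use two facts.

*Fact 1: no cell is greater than two distinct cells of $K$.* By Lemma 2, two cells of $K$ in the same diagram are incomparable. Write them as $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$. A cell greater than both would make $(i',j)$ a cell in the leg of $(i,j)$. Row $i'$ would then have a pivot in a column after $j$, and this pivot would attack $(i',j')$.

*Fact 2: changing $\alpha_x$ or $\gamma_x$ does not change which filled cells are pivots.* Let $w\not\le x$. Then $M[w]$ meets at most one of the arm and the leg. If it meets the arm, that row of $M[w]$ is a combination of later rows for every $\alpha_x$, because $E_x$ is invertible. The same holds for the leg and later columns. So the rank of $M[w]$ is unchanged for all $w\not\le x$. No filled cell is $\le x$, and the claim follows from (5).

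### C. Correcting the Parity

For $d\ge0$ with $d\ne0$, call $y\in K$ a *partner of $x$ at $d$* if a link joins $x+d$ and $y+d$. By Lemma 2, every link at a cell $x+d$ has this form. The relation is symmetric, and a partner at $d$ is also a partner at every nonzero $d'$ with $0\le d'\le d$.

*Some $x\in K$ has two different partners.* Suppose not. Take a non-corner $x\in K$ and its only partner $y$. Then $x$ is the only partner of $y$. Hence, for each nonzero $d\ge0$, the point $x+d$ is a cell exactly when $y+d$ is, and in that case they form a pair.

In particular, $\mu_x=\mu_y=\mu\ge1$. The last row of $E_x$ is nonzero, so there is a largest $b\ge1$ for which $z=x+(\mu,b)$ is a cell. The point $x+(\mu+1,0)$ is not a cell, so $z$ is a corner. That point also lies outside the staircase, and its coordinate sum is at most that of $z$. Thus $z$ is not tight. The same holds for $z'=y+(\mu,b)$. Both $(\mu-1,b)$ and $(\mu,b-1)$ are nonzero and nonnegative, so $\{z,z'\}$ is removable, a contradiction.

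Fix such an $x$. *There are $a,b$ with $E_x^{-1}(b,a)=1$, a partner $y$ at $(0,b)$, and a partner $y'\ne y$ at $(a,0)$.* Suppose not. Take a partner $y$ at $(0,\mu_x)$, which is a partner at every $(0,b)$ with $1\le b\le\mu_x$. Every column of $E_x^{-1}$ is nonzero, so $y$ is the only partner at each $(a,0)$. Every row of $E_x^{-1}$ is nonzero, so $y$ is then the only partner at each $(0,b)$. But every partner is a partner at $(1,0)$ or at $(0,1)$. This contradicts the choice of $x$.

Now add a bit $\xi$ to the entries at $x+(0,b)$ and $y+(0,b)$. Add a bit $\zeta$ to the entries at $x+(a,0)$ and $y'+(a,0)$. Each change is made at both ends of an edge, so all class sums are preserved.

By Fact 1, the only quantities in (10) that change are $\alpha_x,\alpha_y,\gamma_x,\gamma_{y'}$. By Fact 2, properties 2 and 3 are preserved. Since $y\ne y'$, the coefficient of $\xi\zeta$ in $\pi$ is $E_x^{-1}(b,a)=1$. So $\pi$ is not constant on $\mathbb F_2^2$, and some choice of $(\xi,\zeta)$ gives (10). ∎

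## Appendix B: Proof of Inequality (8)

The gains (9) are real. Separate real and imaginary parts and scale by $\sqrt2$. Any code then becomes a code of twice the length for the real channel with unit noise variance and unit power constraints.

We work with this real code, of length $n$, and measure information in nats. Its rates are $r_u=R_u(\ln2)/2$. Put

$$
c_B=\tfrac12\ln(1+m^{2m+1}),\qquad \kappa=\tfrac12\ln(2\pi e),\qquad \ell=\tfrac12\ln N.
$$

Bold letters denote sequences of length $n$. A sequence of average power at most $P$ has differential entropy at most $n(\kappa+\frac12\ln P)$.

### A. Bounding the Forward Rate

We transport the output of $B$ to a Gaussian variable. This change of variables is used by Rioul [16], and transport inequalities were applied to a relay converse by Bai, Wu and Özgür [17].

Let $Y$ have finite variance, a positive continuous density, and distribution function $F$. Let $\Phi$ be the standard normal distribution function. Then $G=\Phi^{-1}(F(Y))$ is standard normal, and $Y=\tau(G)$ with $\tau$ increasing and continuously differentiable. Jensen's inequality and Gaussian integration by parts give

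$$
h(Y)-\kappa=\mathbb E\ln\tau'(G)\le\ln\mathbb E\tau'(G)=\ln\mathbb E[YG]. \tag{11}
$$

Apply this construction to $Y_{B,t}$ conditionally on $(W_B,Y_B^{t-1})$, and call the result $G_t$. Then $G_t$ is standard normal and independent of $(W_B,Y_B^{t-1})$. Also, $(W_B,G^t)$ and $(W_B,Y_B^t)$ determine each other. In particular, $\mathbf G$ is independent of $W_B$.

We have $h(\mathbf Y_B|W_A,W_B)\ge n\kappa$. Fano's inequality, (11), and concavity of the logarithm therefore give

$$
r_A-o(1)\le\frac1nh(\mathbf Y_B|W_B)-\kappa\le\ln\Big(\frac1n\sum_t\mathbb E[Y_{B,t}G_t]\Big).
$$

For a standard normal $G$, put $\rho^2=(\mathbb E[XG])^2/\mathbb EX^2$. Linear estimation of $G$ gives $I(G;X)\ge-\frac12\ln(1-\rho^2)\ge\rho^2/2$. Since $X_{k,t}$ is a function of $Y_k^{t-1}$,

$$
\mathbb E[X_{k,t}G_t]\le\sqrt{2\,\mathbb E[X_{k,t}^2]\,I(G_t;Y_k^{t-1})}.
$$

Now $Y_B=m^{-1/2}\sum_{k\le m}X_k+Z_B$ and $\mathbb E[Z_{B,t}G_t]\le1$. The Cauchy–Schwarz inequality and the power constraints yield

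$$
e^{r_A-o(1)}\le1+\sqrt{2J},\qquad J:=\frac1n\sum_{k=1}^m\sum_{t=1}^nI(G_t;Y_k^{t-1}). \tag{12}
$$

It remains to show that $J$ is small when $r_B$ is close to $c_B$.

### B. Separating the Scales

Let $\mathbf Z'_0,\dots,\mathbf Z'_m$ be i.i.d. standard normal sequences, independent of each other and of the whole system. Put $Z'_N=Z_N$. Define

$$
V_k=m^kX_B+\sqrt m\,Z'_k\quad(1\le k\le N),\qquad \hat X=\sqrt m\,X_A+Z'_0,
$$

and let $\Gamma=(W_A,\mathbf Z_A,\mathbf G,\hat{\mathbf X})$. Note that $V_N=\sqrt m\,Y_N$.

Fix $k\le m$. The sequence $U=Y_k-V_k=X_A+Z_k-\sqrt m\,Z'_k$ has average power at most $m+2$. Since $G_t$ is independent of $(V_k^{t-1},G^{t-1})$,

$$
I(G_t;Y_k^{t-1})\le I(G_t;U^{t-1}\mid V_k^{t-1},G^{t-1}).
$$

Write $H_t=h(U^t|V_k^t,G^t)$ and $H_0=0$. Then

$$
H_t\le h(U^{t-1}|V_k^{t-1},G^t)+h(U_t)\le H_{t-1}-I(G_t;Y_k^{t-1})+h(U_t).
$$

Sum over $t$, use $H_n\ge h(\mathbf Y_k|\mathbf V_k,\Gamma)$, and then sum over $k$. This gives

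$$
nJ\le nm\big(\kappa+\tfrac12\ln(m+2)\big)-\sum_{k=1}^mh(\mathbf Y_k|\mathbf V_k,\Gamma). \tag{13}
$$

Two applications of the chain rule give

$$
\begin{aligned}
h(\mathbf Y_k|\mathbf V_k,\Gamma)={}&h(\mathbf V_{k+1}|\Gamma)-h(\mathbf V_k|\Gamma)+h(\mathbf Y_k|\mathbf V_{k+1},\Gamma)\\
&+h(\mathbf V_k|\mathbf Y_k,\Gamma)-h(\mathbf V_{k+1}|\mathbf Y_k,\Gamma).
\end{aligned}
$$

We bound the last three terms.

- The pair $(W_B,\mathbf G)$ determines $\mathbf X_B$. So $\mathbf V_{k+1}$ is a function of $(W_B,\mathbf Y_N,\Gamma)$ and, if $k<m$, of the independent noise $\mathbf Z'_{k+1}$. Hence $h(\mathbf Y_k|\mathbf V_{k+1},\Gamma)\ge h(\mathbf Y_k|W_B,\mathbf Y_N,\Gamma)$.
- Conditioning further on $\mathbf X_B$ gives $h(\mathbf V_k|\mathbf Y_k,\Gamma)\ge n(\kappa+\frac12\ln m)$.
- The variable $V_{k+1}-mY_k+\sqrt m\,\hat X=\sqrt m\,(Z'_{k+1}+Z'_0)-mZ_k$ has variance $m(m+2)$. Hence $h(\mathbf V_{k+1}|\mathbf Y_k,\Gamma)\le n\big(\kappa+\frac12\ln(m(m+2))\big)$.

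The first two terms telescope over $k$. At the ends,

$$
h(\mathbf V_N|\Gamma)=h(\mathbf Y_N|\Gamma)+\tfrac n2\ln m,\qquad h(\mathbf V_1|\Gamma)\le n\big(\kappa+\ell+\tfrac12\ln m\big).
$$

By subadditivity of entropy, we obtain

$$
\begin{aligned}
\sum_{k=1}^mh(\mathbf Y_k|\mathbf V_k,\Gamma)\ge{}&I(W_B;\mathbf Y_N|\Gamma)+h(\mathbf Y_1,\dots,\mathbf Y_N|W_B,\Gamma)\\
&-n\big(\kappa+\ell+\tfrac m2\ln(m+2)\big).
\end{aligned}\tag{14}
$$

### C. Using the Backward Rate

Both $\mathbf Y_B$ and $\hat{\mathbf X}$ have average power at most $N$. Each therefore has entropy at most $n(\kappa+\ell)$.

Given $(W_A,W_B,\mathbf Z_A)$, the past outputs of the relays and of $B$ determine all current inputs. The chain rule in time gives

$$
h(\mathbf Y_1,\dots,\mathbf Y_N,\mathbf Y_B,\hat{\mathbf X}\mid W_A,W_B,\mathbf Z_A)=n(N+2)\kappa.
$$

Conditioning on $(W_B,\Gamma)$ is the same as conditioning on $(W_A,W_B,\mathbf Z_A,\mathbf Y_B,\hat{\mathbf X})$. Consequently,

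$$
h(\mathbf Y_1,\dots,\mathbf Y_N|W_B,\Gamma)\ge n(N\kappa-2\ell). \tag{15}
$$

Together with the power constraints, this also shows that the conditional entropies used above are finite.

Next, $W_B$ is independent of $\mathbf G$, and it is also independent of $(W_A,\mathbf Z_A)$. Hence

$$
\begin{aligned}
I(W_B;\Gamma)&=I(W_B;W_A,\mathbf Z_A|\mathbf G)+I(W_B;\hat{\mathbf X}|W_A,\mathbf Z_A,\mathbf G)\\
&\le I(W_A,\mathbf Z_A;\mathbf Y_B|W_B)+h(\hat{\mathbf X})-h(\mathbf Z'_0)\le2n\ell.
\end{aligned}
$$

Terminal $A$ hears only relay $N$, so $(\mathbf Y_N,\Gamma)$ determines $(W_A,\mathbf Y_A)$. By Fano's inequality,

$$
I(W_B;\mathbf Y_N|\Gamma)\ge n(r_B-2\ell)-o(n). \tag{16}
$$

Combine (13)–(16), using $N=m+1$ and $m\ln(m+2)\le m\ln m+2\le c_B+2$. The result is

$$
J\le m\ln(m+2)-r_B+5\ell+o(1)\le c_B-r_B+5\ell+2+o(1).
$$

Finally, square (12), use $(1+\sqrt{2J})^2\le2+4J$, and let $n\to\infty$:

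$$
2^{R_A}=e^{2r_A}\le10+2(\ln2)\big(C_{BA}-R_B+5\log N\big).
$$

Since $R_B\le C_{BA}$ and $\ln2<1$, this implies (8). ∎
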